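# Sublogarithmic experiment selection for sparse and faithful linear cyclic models with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

How many randomized experiments are needed to identify a linear causal model with both feedback and hidden confounding? Without further assumptions, about $\log N$ are required for $N$ variables. The simulations of Hyttinen et al (2010) suggest that faithfulness and adaptive selection save experiments on sparse graphs. We prove that they lower the order of growth. We work in the infinite sample limit, allow interventions on arbitrary sets, and assume faithfulness in every experiment. We (i) characterize the sets of experiments that identify all faithful models with a given skeleton, and (ii) give a randomized, adaptive, polynomial-time procedure that, given only a bound $d$ on the degeneracy of the skeleton, identifies the model with $O(\log d+(\log N)^{1/4}(\log\log N)^{3/4})$ experiments with high probability. Hubs of any degree are allowed. We also (iii) show that $\Theta(\log d+\log\log N)$ experiments are optimal when each variable has at most $d\ge2$ direct causes and confounded partners. With hubs, a gap to this lower bound remains. The logarithmic cost returns if faithfulness, adaptivity or random selection is dropped, or if sparsity is weakened to bipartiteness.

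## 1 Introduction

Passive observation rarely determines a causal structure when feedback loops and unmeasured common causes are both possible. Experiments resolve the ambiguity, but they are costly, and so one wants to know how few will do. In this paper we study this question for linear models.

Let $V=\{1,\dots,N\}$ index the observed variables. The model is

$$\mathbf x:=B\mathbf x+\mathbf e,\tag{1}$$

where $B$ has zero diagonal and the disturbances $\mathbf e$ have a positive definite covariance matrix $\Omega$. Write $\Lambda=I-B$. So that every manipulation has an equilibrium, each principal submatrix of $B$ is assumed to have spectral radius below one.

The graph $G$ of the model contains $i\to j$ if $b_{ji}\ne0$, and $i\leftrightarrow j$ if $\Omega_{ij}\ne0$. In the second case $i$ and $j$ are *siblings*. The *skeleton* joins two variables if there is any edge between them.

We name an experiment by the set $U$ of variables that it leaves alone. The other variables are randomized independently with unit variance. This removes all edges with an arrowhead at a randomized variable, and gives a graph $G^U$. The *data* of the experiment are the exact covariance matrix of $\mathbf x$. The passive covariance matrix $\Sigma$, for $U=V$, is always given and is not counted.

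A d-separation in $G^U$ entails a vanishing partial correlation, while a d-connection makes that partial correlation nonzero for almost all parameter values (Spirtes et al., 1998; Koster, 1999). A model is *faithful in $U$* if all its vanishing partial correlations in that experiment are d-separations of $G^U$. It is *faithful* if this holds for every $U$. Almost all parameter values of any graph are faithful.

A *procedure* selects each experiment as a measurable function of the earlier data and a random seed, and finally outputs $(B,\Omega)$. The model is fixed before the seed is drawn. Running times count exact arithmetic operations, and logarithms are to base two.

Without faithfulness, identifiability is governed by the *pair condition*: for each ordered pair $(i,j)$, some experiment must have $i\notin U$ and $j\in U$ (Eberhardt et al., 2010; Hyttinen et al., 2010). Let $\kappa(q)$ be the least $M$ with $\binom M{\lfloor M/2\rfloor}\ge q$, so that $\kappa(q)=(1+o(1))\log q$. Satisfying the pair condition takes exactly $\kappa(N)$ experiments (Spencer, 1970; Hyttinen et al., 2013).

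Hyttinen et al (2010) added faithfulness rules and an adaptive choice of experiments, and observed savings on sparse graphs. To our knowledge, however, $\kappa(N)$ has remained the best worst-case guarantee, even for faithful models whose skeleton is a tree.

We measure sparsity by *degeneracy*. A skeleton has degeneracy at most $d$ if each of its nonempty subgraphs has a vertex of degree at most $d$. Trees, planar graphs and preferential attachment networks have bounded degeneracy, although they can contain very large hubs. A more restrictive measure is the *in-degree*, the largest number of variables that are parents or siblings of a single variable. Our bounds for faithful models are as follows.

| What is known in advance | Sufficient | Necessary in the worst case |
|---|---|---|
| The skeleton, with chromatic number $\chi$ | $\kappa(\chi)$ | $\kappa(\chi)$, to exclude all other faithful models |
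| In-degree at most $d\ge2$ | $O(\log d+\log\log N)$ | $\Omega(\log d+\log\log N)$ |
| Degeneracy at most $d$ | $O(\log d+(\log N)^{1/4}(\log\log N)^{3/4})$ | $\Omega(\log d+\log\log N)$ |
| The skeleton is bipartite | $\kappa(N)$ | $\Omega(\log N)$ |

Here $d<N$. The upper bounds in the two middle rows hold with high probability, and the third row is our main result.

Section 2 determines what remains of the pair condition under faithfulness. Section 3 shows how to meet the remaining condition when the in-degree is bounded, and Section 4 does so in the presence of hubs. Section 5 gives the lower bounds, and Section 6 concludes with a discussion of related work.

## 2 Characterization of identifiability

The data of an experiment $S\subseteq V$ are equivalent to the two matrices

$$T_S=\Lambda_{SS}^{-1}B_{S,V\setminus S},\qquad C_S=\Lambda_{SS}^{-1}\Omega_{SS}\Lambda_{SS}^{-T}.$$

The first holds the experimental effects. The second is the covariance of $\mathbf x_S$ after the randomized variables have been regressed out. Two facts hold in a faithful model.

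**(F1)** Let $v\notin S$ and $u\in S$. If $v\to u$, then $T_S[u,v]\ne0$. If $T_S[u,v]\ne0$, there is a directed path from $v$ to $u$ whose vertices after $v$ all lie in $S$.

**(F2)** If $u,v\in S$ are adjacent, no marginal or partial correlation between them vanishes in $C_S$.

The second half of (F1) follows from $\Lambda_{SS}^{-1}=\sum_kB_{SS}^k$. The rest holds because adjacent variables are never d-separated.

We apply these facts to experiments that were never performed. The following lemma makes this possible. For experimental effects it is due to Hyttinen et al (2012a).

**Lemma 1.** *The data of $S\cap S'$ and $S\cup S'$ can be computed in polynomial time from $\Sigma$ and the data of $S$ and $S'$.*

*Proof.* Let $E_S$ be the span of the rows of $\Lambda$ indexed by $S$. The matrix $R_S=\Lambda_{SS}^{-1}\Lambda_{S,V}$ has the identity in the columns $S$ and $-T_S$ in the others. Its rows are the only basis of $E_S$ with the identity in those columns. Thus $T_S$ and $E_S$ determine each other.

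The rows of $\Lambda$ are linearly independent, so $E_{S\cap S'}=E_S\cap E_{S'}$ and $E_{S\cup S'}=E_S+E_{S'}$. Finally, $\Omega=\Lambda\Sigma\Lambda^T$ gives $C_S=R_S\Sigma R_S^T$ for every $S$. ∎

Call a set *available* if its data can be computed in this way. Given a partition of $V$ into $q$ cells, put $M=\kappa(q)$ and assign to the cells distinct subsets of $\{1,\dots,M\}$ of size $\lfloor M/2\rfloor$. Let experiment $m$ leave alone the cells whose subset contains $m$. Each cell is an intersection of these experiments, and so becomes available. We call this *separating* the partition.

The common refinement of separated partitions is available at no further cost. In particular, all current cells can be split into $q$ pieces each with $\kappa(q)$ experiments in total.

To construct indistinguishable models we use an operation like the one in the necessity proof of Hyttinen et al (2012a). To *mix $i$ into $j$*, take a small $\varepsilon\ne0$, put $c=1-\varepsilon b_{ij}$, and replace the $j$th row of $\Lambda$ and the $j$th disturbance by

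$$(\Lambda_j+\varepsilon\Lambda_i)/c,\qquad(e_j+\varepsilon e_i)/c.$$

The new model is stable. It differs from the old one, since $b_{ji}$ changes by $-\varepsilon(1-b_{ij}b_{ji})/c$. The two systems of equations are equivalent in every experiment except those with $i\notin U$ and $j\in U$.

The *full graph* on a skeleton $\Gamma$ has all three possible edges on each adjacent pair.

**Lemma 2.** *Let $G$ be the full graph on $\Gamma$. Form $G'$ by adding $w\to j$ and $w\leftrightarrow j$ for $w=i$ and for each neighbor $w\ne j$ of $i$. If $j\notin U$, or if $i$ and $j$ lie in one component of $\Gamma[U]$, then every d-separation of $G^U$ holds in $G'^U$.*

*Proof.* If $j\notin U$, the two graphs coincide. Otherwise let $K$ be the component. It is strongly connected, so the new edges create no ancestor relations. Recall that two vertices are d-connected given $Z$ exactly when some walk joins them on which every collider is an ancestor of $Z$ and no non-collider is in $Z$.

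Take such a walk in $G'^U$. For each new edge from $w$ into $j$, there is an old edge of the same type from $w$ into some $k\in K$. Use that edge instead, and continue from $k$ to $j$ within $K$. If $K$ consists of ancestors of $Z$, continue by bidirected edges. If not, then $K\cap Z=\emptyset$, and we continue by directed edges. The marks at $w$ and $j$ are unchanged, so the result is a connecting walk in $G^U$. ∎

**Theorem 1 (Adjacent Pair Theorem).** *A set of experiments distinguishes every faithful model with skeleton $\Gamma$ from all other faithful models if and only if it satisfies the pair condition for all ordered pairs adjacent in $\Gamma$. The smallest such set has $\kappa(\chi(\Gamma))$ experiments.*

*Proof.* Suppose the condition holds. Fix $j$, and let $S$ be the intersection of the experiments that leave $j$ alone, including $V$. It contains no neighbor of $j$, so $C_S[j,u]=0$ for all other $u\in S$. By Lemma 1 and (F2), any faithful model with the same data has no parent of $j$ in $S$. Its row $\Lambda_j$ is therefore the $j$th row of $R_S$. This determines $B$, and then $\Omega=\Lambda\Sigma\Lambda^T$.

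Suppose the condition fails for an adjacent pair $(i,j)$. Take generic parameters $\theta$ near $(0,I)$ for the full graph $G$, and mix $i$ into $j$ with a generic small $\varepsilon$. The mixed model has graph $G'$ and the same data. By Lemma 2 it is faithful in every $U$ with $j\notin U$ or $i,j\in U$.

Now let $i\notin U$ and $j\in U$. The parameters of $G'^U$ are rational functions of $(\theta,\varepsilon)$, and they attain every value $(b',\Omega')$ with $b'_{ji}\ne0$. To see this, set $b_{ij}=b_{ji}=\Omega_{ij}=0$ and $\varepsilon=-b'_{ji}$. The remaining equations

$$b'_{jw}=b_{jw}+\varepsilon b_{iw},\qquad\Omega'_{jw}=\Omega_{jw}+\varepsilon\Omega_{iw},\qquad\Omega'_{jj}=\Omega_{jj}+\varepsilon^2\Omega_{ii}$$

can be solved separately. So each d-connection of $G'^U$ gives a partial covariance that is a nonzero rational function of $(\theta,\varepsilon)$. The mixed model is thus faithful for generic values.

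For the count, separating a proper coloring satisfies the condition. Conversely, suppose $M$ experiments satisfy it. Call the set of experiments that leave a variable alone its *signature*. Adjacent variables have incomparable signatures. The subsets of $\{1,\dots,M\}$ can be partitioned into $\binom M{\lfloor M/2\rfloor}$ chains, and coloring by chains is proper. (This argument is that of Poljak and Rödl, 1981.) ∎

Our task is therefore to color a graph that we cannot see. Once an available set $S$ is known to contain no adjacent pair, its rows of $B$ can be read from $T_S$.

## 3 Adaptive selection of experiments

From now on, let $L=\lceil3\log N\rceil$. We begin with a standard shattering argument (Beck, 1991; Barenboim et al., 2016).

**Lemma 3.** *Let a directed graph on $V$ have out-degree at most $k$. Color its vertices independently and uniformly with at least $6k$ colors. With probability at least $1-N^{-2}$, every vertex reaches at most $L$ vertices, itself included, along monochromatic paths.*

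*Proof.* Otherwise some vertex is the root of a monochromatic tree with $L+1$ vertices. In breadth-first order, such a tree is specified by choosing $L$ of the at most $kL$ edges leaving its first $L$ vertices. Each root thus has at most $(ek)^L$ trees, and each tree is monochromatic with probability at most $(6k)^{-L}$. The union bound gives $N2^{-L}$. ∎

**Theorem 2 (Bounded In-degree Theorem).** *Given $d$, a two-round randomized procedure identifies every faithful model. If the in-degree is at most $d$, then with probability at least $1-N^{-2}$ it uses at most $\kappa(6d)+\kappa(L)$ experiments.*

*Proof.* Separate a random coloring with $6d$ colors. Within each color class $S$, form a graph $H$ by joining two variables unless they have a vanishing partial correlation in $C_S$ given at most $2L$ others. By (F2), $H$ contains the skeleton on $S$. Color $H$ greedily in a degeneracy order and separate these colors, in all classes at once. The resulting cells contain no adjacent pairs, so the model is identified.

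It remains to bound the number of colors. For $u\in S$, let $A(u)$ be the smallest set that contains $u$ and is closed under taking parents and siblings in $S$. By Lemma 3, with the stated probability all these sets have size at most $L$.

Suppose $v\notin A(u)$ and $u\notin A(v)$, and put $A=A(u)\cup A(v)$. As $A$ is closed under parents, the inverse of $C_S[A,A]$ has $(u,v)$ entry

$$\sum_{a,b\in A}\Lambda_{au}\,(\Omega_{AA}^{-1})_{ab}\,\Lambda_{bv}.$$

In a nonzero term, $a$ and $b$ are equal or joined by a bidirected path in $A$. If $a\in A(u)$, then $b\in A(u)$, and hence $v\in A(u)$. If $a\in A(v)$, then $u\in A(v)$. Both cases are excluded, so the entry vanishes and $u,v$ are not joined in $H$.

In any subset of $S$, choose $u$ with $|A(u)|$ largest. If $u\in A(v)$ for another member $v$, then $A(u)=A(v)$. So all $H$-neighbors of $u$ in the subset lie in $A(u)$. Thus $H$ has degeneracy below $L$, and $L$ colors suffice. ∎

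The search over conditioning sets takes time $N^{O(\log N)}$. The procedure of the next section needs no such search.

## 4 Models with hubs

Random coloring is of little use against a hub, since reducing its degree by a factor $q$ costs $\log q$ experiments. We instead arrange the variables in layers with small internal degrees, as Barenboim and Elkin (2010) do for a known graph. We estimate degrees from random samples, an idea also used by Ghaffari et al (2019).

The difficulty here is that an experiment on a sample reveals directed *paths*. The graph of these paths can be dense even when $G$ is sparse. We show that such paths can obstruct the layering only on a very small set of variables.

Assume throughout this section that the skeleton has degeneracy at most $d\ge1$. Any set $Z$ then spans at most $2d|Z|$ directed edges. If $h$ vertices each have at least $K\ge4d$ children in $Z$, then $hK\le2d(h+|Z|)$, and so

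$$h\le(4d/K)\,|Z|.\tag{2}$$

We maintain a partition of $V$ into available *parts*. The *out-degree* of a part is the largest number of children that one of its vertices has within it.

### The peeling step

A peeling step on a part $W$ has a *target* $D\ge2L^2$. Put $\delta=L/D$. We draw two series of $L$ samples each. Every vertex of $W$ independently joins at most one of these $2L$ samples, choosing each with probability $\delta$. We then separate the samples and the unsampled remainder.

For a sample $S$, we define a relation $v\rightsquigarrow u$ between $v\in W\setminus S$ and $u\in S$ in one of two ways.

- In a *forward* step, a separated coloring with $q$ colors is given, where $q=1$ is allowed. Let $S'$ consist of the vertices of $S$ with the color of $u$. Then $v\rightsquigarrow u$ means $T_{S'}[u,v]\ne0$.
- In a *backward* step, $v\rightsquigarrow u$ means $T_{W\setminus S}[v,u]\ne0$.

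For each series $S_1,\dots,S_L$, put $X_0=W$ and compute

$$X_t=\{v\in X_{t-1}\setminus S_t:\ v\rightsquigarrow u\text{ for some }u\in X_{t-1}\cap S_t\}.$$

The sets $X_{t-1}\setminus(X_t\cup S_t)$ are the *layers* of the series, and $X_L$ is its *core*. Together they contain every vertex that the series did not sample.

We place the vertices sampled by the first series according to the second, and all other vertices according to the first. After merging the two cores, this splits $W$ into at most $2L$ layers and one core, which we separate.

All parts can be treated at once, each with its own target. A step therefore costs $O(\log\log N)$ experiments in total.

In the proofs we examine one series at a time. Given its earlier samples, each remaining vertex joins $S_t$ independently with probability $\delta/(1-(t-1)\delta)$, which lies between $\delta$ and $2\delta$. No vertex of $X_{t-1}$ is in an earlier sample.

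**Lemma 4.** *With probability at least $1-2LN^{-3}$, every layer produced by a forward step has out-degree at most $D$. In a backward step, the same holds with parents in place of children.*

*Proof.* By (F1), a vertex in layer $t$ has no child in $X_{t-1}\cap S_t$. If it has more than $D$ children in $X_{t-1}$, this has conditional probability at most $e^{-\delta D}\le N^{-4}$. Sum over vertices and samples. The backward case is the same. ∎

**Lemma 5 (Core Lemma).** *Consider a forward step on a part $W$ of out-degree at most $\Delta$, whose vertices have independent uniform colors. Put $F=\max(1,2\delta\Delta/q)$. Suppose $K\ge32d$ and the integer $s\ge0$ satisfy*

$$2K\delta\,(s+1)F^s\le1/4.\tag{3}$$

*Then, with $\eta=4d/K$, the expected size of the core is at most $(4\eta^{s+1}+2^{1-L})|W|$.*

*Proof.* Condition on the first $t-1$ samples of a series and on the colors of their vertices. This fixes $X=X_{t-1}$. For $Z\subseteq W$, let $h(Z)$ be the set of vertices of $W$ with at least $K$ children in $Z$. Define

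$$Z_0=W,\qquad Z_{j+1}=X\cup h(Z_j).$$

These sets are decreasing. By (2), $|Z_{j+1}|\le|X|+\eta|Z_j|$. Since $\eta\le1/8$, we get $|Z_s|\le2|X|+\eta^s|W|$, and then

$$|h(Z_s)|\le|X|/4+\eta^{s+1}|W|.\tag{4}$$

The *level* of a vertex is the largest $j\le s$ for which it lies in $Z_j$. All vertices of $X$ have level $s$. A vertex of level $j<s$ has fewer than $K$ children of level at least $j$.

Take $v\in X\setminus h(Z_s)$. If $v\in X_t$, then (F1) gives a directed path $v=w_0\to w_1\to\cdots$ that ends in $X$, and whose vertices after $v$ lie in $S_t$ and share one color. The path begins and ends at level $s$. So it has a first step $w_r\to w_{r+1}$ at which the level does not decrease, and $r\le s$.

There are at most $\Delta$ choices for each of the first $r$ steps. There are fewer than $K$ choices for the next one, by the definition of levels if $r>0$, and by the choice of $v$ if $r=0$. Given $w_1,\dots,w_{r+1}$, the probability that all are sampled and share a color is at most $(2\delta)^{r+1}q^{-r}$. Hence

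$$\Pr(v\in X_t)\le2K\delta\sum_{r=0}^s(2\delta\Delta/q)^r\le1/4.$$

With (4), the conditional expectation of $|X_t|$ is at most $|X|/2+\eta^{s+1}|W|$. Iterating gives $E|X_L|\le(2^{-L}+2\eta^{s+1})|W|$. Adding the two series completes the proof. ∎

We use this lemma in two ways. Without colors, a step either lowers the out-degree around a vertex or moves the vertex into a much smaller part. With $q$ colors, a step lowers the out-degree by a factor of nearly $q$ and leaves no core. It consults only the colors of sampled vertices, so a coloring that is paid for once can serve many steps.

### The complete procedure

**Theorem 3 (Sparse Identification Theorem).** *Given $d$, a randomized adaptive procedure identifies every faithful model in polynomial time. If the skeleton has degeneracy at most $d$, then with probability at least $1-1/N$ it uses*

$$O\big(\log d+(\log N)^{1/4}(\log\log N)^{3/4}\big)$$

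*experiments. The implied constant is absolute.*

*Proof.* We may assume that $N$ is large and $d<N$. Put

$$P=\left\lceil\left(\frac{\log N}{\log\log N}\right)^{1/4}\right\rceil,\qquad m=\left\lceil\frac{\log N}{P^3}+8\log(8dL)\right\rceil,\qquad a=mP^2.$$

Then $2^m\ge(8dL)^8$ and $a\ge(\log N)/P$. We show that $O(m+P\log\log N)$ experiments suffice, which is the stated bound. The procedure has four stages.

*Stage 1: reduce the out-degree to $2^{mP}$.* Each part has a *grade* between $0$ and $P$, and we start with $V$ at grade $0$. A part of grade $i\ge1$ is to have out-degree at most $2^{a/i}$.

Perform $97P$ rounds. In each round, every part of grade $i<P$ undergoes a forward step with $q=1$ and target $D=2^{a/(i+1)}$. Its layers receive grade $i+1$, and its core keeps grade $i$. By Lemma 4, all the out-degree bounds hold except with probability $O(PLN^{-3})$.

Apply Lemma 5 with $K=D^{1/4}$ and $s=\lfloor i/4\rfloor$. Since $D\ge2^m$, we have $K\ge32d$ and $\eta\le D^{-1/8}$. For $i\ge1$, we have $\Delta=D^{1+1/i}$ and $D^{1/i}\ge2^{a/P^2}\ge2L$. Thus $F=2LD^{1/i}\le D^{2/i}$ and $F^s\le D^{1/2}$. The last inequality also holds for $i=0$, where $s=0$. So the left side of (3) is at most $2L^2D^{-1/4}\le1/4$. Moreover,

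$$\eta^{s+1}\le D^{-(i+1)/32}=2^{-a/32}\le N^{-1/(32P)}.$$

As long as the out-degree bounds hold, the expected fraction of a part that enters its core is therefore at most $\gamma=6N^{-1/(32P)}<1$, whatever happened earlier.

A vertex that has not reached grade $P$ at the end was in a core in at least $96P$ rounds. Fix such a sequence of outcomes "core" and "layer". At any time, the vertices that have followed it so far form a union of parts. So the expected number that follow it to the end, with no out-degree bound failing, is at most $N\gamma^{96P}$. Summing over at most $2^{97P}$ sequences gives $2^{O(P)}N^{-2}$. Except with this additional probability, all parts reach grade $P$.

*Stage 2: reduce the out-degree to $2^{2m}$.* Separate a random coloring with $q=2L\cdot2^m$ colors, at a cost of $O(m)$ experiments. The parts are not refined by these colors. Initially all parts are *active*.

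For $i=P,P-1,\dots,2$, apply to each active part a forward step with this coloring and target $D=2^{m(i-1)}$. We make one change: all sampled vertices of a part are collected in a separate new part, which is *retired*. The core is retired too, and the rest of each layer stays active.

No decision has depended on the color of an active vertex. So, given the current parts, these colors are still independent and uniform. Lemma 5 applies with $\Delta=2^{mi}$, $F=1$, $K=32d$ and $s=L$, because $D\ge(8dL)^8$. It shows that all cores of a step are empty except with probability $O(N^{-2})$. Lemma 4 gives the out-degree bound needed for the next step.

The number of sampled children of a vertex in its part is binomial, with mean at most $2L\delta\Delta=2L^22^m$. By Chernoff's bound, all these numbers are at most $4L^22^m\le2^{2m}$, except with probability $N^{-2}$. At the end of the stage, all parts therefore have out-degree at most $2^{2m}$.

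*Stage 3: make the directed components small.* Refine the parts by separating a fresh random coloring with $6\cdot2^{2m}$ colors. By Lemma 3, each vertex now has at most $L$ descendants within its part.

Next apply a backward step with $D=4L^2$, so that $\delta=1/(4L)$. By (F1), each vertex of $X_t$ is a descendant of a vertex of $X_{t-1}\cap S_t$. The conditional expectation of $|X_t|$ is thus at most $2\delta L|X_{t-1}|=|X_{t-1}|/2$. So the cores are empty except with probability $2N^{-2}$.

By Lemma 4, each vertex now has at most $4L^2$ parents in its part, as well as at most $L$ children. Refine once more by a random coloring with $30L^2$ colors, and apply Lemma 3 to the directed edges traversed in either direction. Within each part, the components formed by directed edges then have at most $L$ vertices.

*Stage 4: color the remaining dependencies.* In each part $W$, form a graph $H$ by joining $u$ and $v$ if $C_W[u,v]\ne0$. Color $H$ greedily in a degeneracy order and separate the colors.

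The matrix $\Lambda_{WW}^{-1}$ is block diagonal along the directed components. So joined vertices lie in one component, or in two components linked by a bidirected edge. The components that meet a set $X\subseteq W$ contain at most $L|X|$ vertices, which span at most $dL|X|$ bidirected edges. Hence $H[X]$ has at most $(L+dL^3)|X|$ edges. It follows that $H$ has degeneracy at most $4dL^3$, and this stage costs $O(m)$ experiments.

By (F2), the final cells contain no adjacent pairs. We read off $B$ and set $\Omega=\Lambda\Sigma\Lambda^T$. This is correct for every faithful model, whatever happened in the earlier stages. Bad luck, or a wrong value of $d$, can only increase the number of colors in Stage 4.

The failure probabilities sum to $2^{O(P)}N^{-2}\le1/N$. Each partition has at most $N$ nonempty cells, so the running time is polynomial by Lemma 1. ∎

## 5 Limits of any procedure

We use two families of models.

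**Chains.** Let $f$ and the $z_v$ be uncorrelated with unit variance. The *chain* with order $v_1,\dots,v_s$ is

$$x_{v_1}:=f+z_{v_1},\qquad x_{v_t}:=x_{v_{t-1}}+(z_{v_t}-z_{v_{t-1}}).$$

Its edges are $v_{t-1}\to v_t$ and $v_{t-1}\leftrightarrow v_t$.

**Lemma 6.** *Chains are faithful. If a final segment of the order lies entirely inside or entirely outside $U$, then permuting that segment does not change the data of $U$.*

*Proof.* For $v\in U$, let $w$ be the last randomized variable before $v$. Then $x_v=x_w-z_w+z_v$, or $x_v=f+z_v$ if there is no such $w$. This proves the second claim.

It also shows that different components of $G^U$ are uncorrelated. Within a component, the covariance matrix is a positive diagonal matrix plus $\lambda\lambda^T$, where $\lambda$ is positive. Indeed, take $\lambda_w=1/\sqrt2$ and $\lambda_v=\sqrt2$, or $\lambda_v=1$ if the component has no randomized variable. By the Sherman–Morrison formula, the inverse of any principal submatrix has no zero entry. So partial correlations vanish only between components. ∎

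**Matching models.** Let $N$ be even, and put $\Sigma=I+\varepsilon Q$ with $Q_{uv}=u+v$. Given a perfect matching, define for each pair $i<j$

$$x_i:=(i/j)\,x_j+e_i,\qquad x_j:=x_i+e_j,$$

and let $\Omega=\Lambda\Sigma\Lambda^T$. Each loop has gain $i/j<1$. Call $i$ *lower* and $j$ *upper*. An experiment *cuts* a pair if it randomizes exactly one member.

**Lemma 7.** *The data of an experiment depend on the matching only through the pairs that it cuts. For $\varepsilon=0$, the skeleton is the matching. For all sufficiently small $\varepsilon>0$, the models are faithful and have bipartite skeletons.*

*Proof.* Write $\mathbf e=\Lambda\mathbf y$, where $\mathbf y$ has covariance $\Sigma$. For $u\in U$ in an uncut pair, $x_u=y_u$. For $u\in U$ with a randomized partner $w$, $x_u=b_{uw}x_w+e_u$, and $e_u$ involves only $y_u$ and $y_w$. This proves the first claim. The second is immediate.

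Put $\langle\alpha,\beta\rangle=\alpha_1\beta_2+\alpha_2\beta_1$, and attach the vector $(1,u)$ to $y_u$. Then $Q$ is the matrix of these products. By linearity, a lower $e_i$ carries $(1-i/j,0)$ and an upper $e_j$ carries $(0,j-i)$. Disturbances in different pairs are therefore correlated exactly when one is lower and the other upper. Partners have covariance $-1-i/j+O(\varepsilon)\ne0$. So the skeleton is complete bipartite.

For faithfulness, fix $U$ and a set $X$, and consider the inverse covariance matrix of $\mathbf x_X$. A randomized member of $X$ whose partner is not in $X\cap U$ is uncorrelated with the rest of $X$. It is also d-separated from the rest, since its partner, if in $U$, has no children. We may discard such members.

For each $u\in X\cap U$ with a randomized partner $w\in X$, subtract $b_{uw}x_w$ from $x_u$. The resulting variables on $X\cap U$ are uncorrelated with $\mathbf x_{X\setminus U}$. Their covariance matrix is $A+\varepsilon Q'$, where $A$ is positive diagonal and $Q'\ge0$ holds the products of the attached vectors. If its inverse has no zero entry, then neither does the inverse covariance matrix of $\mathbf x_X$. Now

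$$(A+\varepsilon Q')^{-1}=A^{-1}-\varepsilon A^{-1}Q'A^{-1}+\varepsilon^2A^{-1}Q'A^{-1}Q'A^{-1}-\cdots.$$

The first-order term at $(u,v)$ vanishes only if $u$ and $v$ are in cut pairs and are both lower or both upper. In that case the second-order term is positive, unless all of $X\cap U$ is of this same kind.

In this last case, the ancestors of $X$ span no edge between different pairs, so different pairs are d-separated. Partners remain dependent. There are finitely many choices of matching, $U$ and $X$, so every sufficiently small $\varepsilon>0$ gives faithfulness. ∎

**Theorem 4 (Lower Bound Theorem).** *Let $2\le d<N$, with $N$ large. Suppose a procedure uses at most $M$ experiments and identifies, with probability at least $1/2$, each faithful model whose skeleton has maximum degree at most $d$. Then*

$$M\ge\max\{\kappa(d+1),\ \log\log N-3\}.$$

*The second bound holds already for skeletons that are unions of paths.*

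*Proof.* For both bounds we draw the model at random and fix the seed.

Suppose $M<\kappa(d+1)$. Put a full complete graph on $d+1$ variables, and draw its parameters uniformly from a small box around $(0,I)$. The model is almost surely faithful. There are finitely many sequences of experiments, and each violates the pair condition for some $(i,j)$ among these variables.

Consider the parameters on which the procedure performs a given sequence and answers correctly. Mixing $i$ into $j$ is a smooth map that tends to the identity as $\varepsilon\to0$. If the set had positive measure, it would meet its image for small $\varepsilon$, by the Lebesgue density theorem. The procedure would then answer correctly on two different models with the same data. So its success probability is zero.

For the second bound, first take one chain on $s=2^{M+1}$ variables in uniformly random order. Let $A_0$ be the set of all its variables. Let $A_{t+1}$ be a half of $A_t$ that lies on one side of experiment $t+1$, chosen by a fixed rule.

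Suppose that $A_0,\dots,A_t$ are final segments. By Lemma 6, permuting $A_t$ changes none of the data so far. So, given the order of the other variables, the order of $A_t$ is uniform, and $A_{t+1}$ is a final segment with probability at least $2^{-|A_t|}$. With probability at least $2^{4-2s}$ this continues until $|A_M|=2$, and the two remaining orders are then equally likely. The best success probability $p$ is thus at most $1-4^{-s}$.

Now take $\lfloor N/s\rfloor$ independent chains. Given the whole history, their orders remain independent, each uniform among those that fit its own data. Let $p_b(t)$ be the best probability of naming the order of chain $b$, given its data after $t$ experiments and $M-t$ further experiments.

Whichever experiment is chosen next, the $p_b(t+1)$ are conditionally independent, with expectations at most $p_b(t)$. So $\prod_bp_b(t)$ is a supermartingale, and the overall success probability is at most $p^{\lfloor N/s\rfloor}$. If $M\le\log\log N-3$, then $s\le(\log N)/4$, and this is at most $\exp(-\sqrt N/\log N)$. ∎

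Thus Theorem 2 is optimal within a factor $2+o(1)$. For fixed in-degree $d\ge2$, the optimal number of experiments is $(1+o(1))\log\log N$.

The next theorem shows that Theorem 3 needs random selection, adaptivity, sparsity and faithfulness.

**Theorem 5 (Necessity Theorem).** *A deterministic procedure needs more than $\log N-1$ experiments in the worst case, even for faithful models whose skeleton is a union of paths. A randomized procedure limited to $\frac13\log N$ experiments has worst-case success probability $o(1)$ in each of these settings:*

*(a) the procedure is non-adaptive, and the model is faithful with a matching as its skeleton;*

*(b) the model is faithful with a bipartite skeleton;*

*(c) the skeleton is a matching, but the model need not be faithful.*

*Proof.* If $2^{M+1}\le N$, the single-chain argument above produces two orders with the same data. This proves the first claim.

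For the rest, we may take $N$ even by leaving one variable isolated. In a uniform perfect matching on $k$ vertices, the number of pairs inside a given set of size $r$ has mean $\mu=\binom r2/(k-1)$. Indicators of disjoint pairs have covariance $O(k^{-3})$, and those of overlapping pairs have negative covariance. The variance is thus $O(\mu)$, and the number is at least $0.9\mu$ except with probability $O(1/\mu)$.

For (a), put a chain of length two, in random order, on each pair of a uniform matching. Some signature is shared by at least $N^{2/3}$ variables. So the number of pairs that are never cut tends to infinity in probability. By Lemma 6, the data say nothing about their orders.

For (b) and (c), use the models of Lemma 7 with a uniform matching, and reveal each pair once it is cut. Among the unrevealed variables with a given signature, the matching stays uniform. If there are $k$ of them, the next experiment puts at least $k/2$ on one side. At least $k/5$ of those stay unrevealed, except with probability $O(1/k)$. After $\frac13\log N$ experiments, with probability $1-o(1)$, the matching is still uniform on at least $N^{1/5}$ variables. ∎

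In case (b), two experiments would suffice if the skeleton were known.

Finally, Hyttinen et al (2010) apply faithfulness to each performed experiment, and ask for a complete set of inference rules. No rules that assume faithfulness only in the performed experiments can match our bounds.

**Theorem 6.** *For large $N$ there is a faithful model of maximum degree $O(\log^2N)$ with the following property. For any $M<\log N-1$ experiments, a different model of maximum degree $O(\log^2N)$ has the same data, and is faithful in these experiments and in passive observation.*

*Proof.* Put $\alpha=1/(6\log N)$, and draw $\Gamma$ with independent edges of probability $2/(\alpha^2N)$. With high probability its degrees are $O(\log^2N)$. Any two disjoint sets of size at least $\alpha N$ are joined by an edge, except with probability at most $3^Ne^{-2N}$. Fix such a $\Gamma$ and a faithful model on its full graph.

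For every $U$, a largest component of $\Gamma[U]$ misses fewer than $3\alpha N$ vertices of $U$. Otherwise the components could be grouped into two sets of size at least $\alpha N$. Over the $M$ experiments and passive observation, fewer than $N/2$ vertices are missed in this way.

Since $2^M<N/2$, two of the other vertices $i,j$ share a signature. Mix $i$ into $j$. The data are unchanged, and Lemma 2 gives the required faithfulness. ∎

Theorem 2 identifies this same model with $O(\log\log N)$ experiments. The difference comes from using faithfulness in experiments that were computed rather than performed.

## 6 Conclusions

Under faithfulness, sparse linear models can be identified with $o(\log N)$ experiments, however their feedback loops, confounders and hubs are arranged.

For acyclic models without latent variables, the optimal number of experiments is logarithmic in the size of the largest clique left undirected by observation (Hauser and Bühlmann, 2014). Hu et al (2014) showed that random selection lowers the worst case to $\Theta(\log\log N)$, and theirs is the closest earlier result. In that setting passive data reveal the skeleton, whereas even our chains show no passive independence at all. For nonparametric acyclic models with latent variables and degree $d$, Kocaoglu et al (2017) use $O(d\log^2N+d^2\log N)$ experiments. Mokhtarian et al (2023) treat nonparametric models with cycles, and Xu and Zhang (2025) allow both cycles and confounding. For linear cyclic models, Hyttinen et al (2012b) derive faithfulness constraints on unperformed experiments, and Hütter and Rigollet (2020) obtain estimation rates from $O(\log N)$ experiments.

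We have not determined the optimal number of experiments in the presence of hubs. For bounded degeneracy it lies between $\log\log N-3$ and $(\log N)^{1/4+o(1)}$. The constants in Theorem 3 are large, so its gain over $\kappa(N)$ is asymptotic. Our procedures also use large intervention sets and exact tests for zero. Closing the gap, and finding how much of the saving survives with finite samples, are the natural next steps.

## References

L. Barenboim and M. Elkin. 2010. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22.

L. Barenboim, M. Elkin, S. Pettie, and J. Schneider. 2016. The locality of distributed symmetry breaking. *Journal of the ACM*, 63.

J. Beck. 1991. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2.

F. Eberhardt, P. O. Hoyer, and R. Scheines. 2010. Combining experiments to discover linear cyclic models with latent variables. In *AISTATS 2010*.

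M. Ghaffari, S. Lattanzi, and S. Mitrović. 2019. Improved parallel algorithms for density-based network clustering. In *ICML 2019*.

A. Hauser and P. Bühlmann. 2014. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55.

H. Hu, Z. Li, and A. Vetta. 2014. Randomized experimental design for causal graph discovery. In *NIPS 2014*.

J.-C. Hütter and P. Rigollet. 2020. Estimation rates for sparse linear cyclic causal models. In *UAI 2020*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2010. Causal discovery for linear cyclic models with latent variables. In *PGM 2010*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2012a. Learning linear cyclic causal models with latent variables. *JMLR*, 13:3387–3439.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2012b. Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. In *UAI 2012*.

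A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2013. Experiment selection for causal discovery. *JMLR*, 14.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. 2017. Experimental design for learning causal graphs with latent variables. In *NIPS 2017*.

J. T. A. Koster. 1999. On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26.

E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. 2023. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 24.

S. Poljak and V. Rödl. 1981. On the arc-chromatic number of a digraph. *Journal of Combinatorial Theory, Series B*, 31.

J. Spencer. 1970. Minimal completely separating systems. *Journal of Combinatorial Theory*, 8.

P. Spirtes, T. Richardson, C. Meek, R. Scheines, and C. Glymour. 1998. Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research*, 27.

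H. Xu and C. Zhang. 2025. Design of experiment for discovering directed mixed graph. arXiv:2509.01887.
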